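# Tight Approximation of Influence Maximization with Rare Spontaneous Adoption under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In boosted influence maximization (BIM), we choose $k$ seeds in a network whose $n$ users may also adopt spontaneously. Suppose that every user does so with probability at least $q$, and let

$$\alpha(q)=1-\max_{r\ge3}\,(1-q)^{r+1}\Big(1-\frac1{r-1}\Big)^{r}=1-\frac1e+\frac{\sqrt{6q}}{e}+O(q).$$

For every $q$ below a small absolute constant, we give a polynomial-time algorithm with expected spread at least $(\alpha(q)-\varepsilon)\,\mathrm{OPT}-k$. Under the Unique Games Conjecture (UGC), $\alpha(q)$ cannot be improved. For such $q$, this determines the approximation threshold exactly when $k=o(n)$, and to within $q$ for arbitrary budgets. The greedy algorithm achieves only $1-1/e+O(q)$.

The main ingredient is a $\big(1-(1-\frac1{r-1})^r-\varepsilon\big)$-approximation for maximum coverage with frequency $r$, for every sufficiently large $r$. This beats pipage rounding and is optimal under the UGC. Finally, if the budget need only hold in expectation, we obtain the ratio $\alpha(q)-O(q)-\varepsilon$ without any knowledge of the self-activation probabilities.

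## 1 Introduction

Influence maximization asks for $k$ seeds from which a cascade reaches as many users as possible [16]. In the independent cascade model, the greedy algorithm achieves ratio $1-1/e-\varepsilon$, and beating $1-1/e$ is NP-hard [9, 16]. That model assumes that nobody adopts without a campaign.

Sun, Chen, Yu and Chen [24] removed this assumption with the *self-activation independent cascade* (SAIC) model. They showed that the ratio $1-1/e-\varepsilon$ remains attainable for the resulting problem, BIM. They also asked when it helps to take self-activation into account. For BIM, their experiments found gains of at most about 2%.

This leaves two questions. Does spontaneous adoption change how well influence can be maximized? If it does, must an algorithm know the self-activation probabilities in order to benefit?

For the first question, we suppose that all self-activation probabilities are at least a small constant $q$. We show that, under the UGC, the threshold for budgets $k=o(n)$ moves from $1-1/e$ to exactly $\alpha(q)$.

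The square root in $\alpha(q)$ comes from a trade-off. A user who can be reached by $r$ others is activated for free with probability about $qr$, so hard instances need small $r$. But small $r$ lets an algorithm beat $1-1/e$ by $\Theta(1/r)$. The two effects balance at $r=\Theta(q^{-1/2})$.

An exact answer therefore requires the exact approximability of maximum coverage when each element lies in at most $r$ sets. The best previous ratio that we know for general $r$ is $1-(1-1/r)^r$, due to Ageev and Sviridenko [1]. We replace $1/r$ by $1/(r-1)$ for all large $r$, and show that this is optimal under the UGC.

Our rounding procedure depends on neither $r$ nor $q$. This lets us answer the second question: when the budget holds in expectation, knowing the self-activation probabilities improves the worst-case ratio by only $O(q)$, again under the UGC.

In summary, our contributions are:

- (a) the UGC threshold of bounded-frequency coverage for all large frequencies (Theorems 1 and 4);
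- (b) the UGC threshold of BIM for small $q$ and sublinear budgets, which greedy does not reach (Theorems 2 and 4, Proposition 5);
- (c) an algorithm that ignores self-activation and comes within $O(q)$ of this threshold, using $k$ seeds in expectation (Theorem 3).

These are complexity results. We do not compute how large $r$ or how small $q$ must be, and the constants from our proof are far from practical. All proofs are in the appendix.

### 1.1 Related Work

Kempe, Kleinberg and Tardos [16] formulated influence maximization. Reverse influence sampling [6] made it scalable and underlies the algorithms of [24]. Recent algorithms remove the factor $k$ from the running time while keeping the ratio $1-1/e-\varepsilon$ [22, 25]. Khanna and Lucier [17] beat $1-1/e$ by a small constant on undirected networks. Our networks are arbitrary directed graphs.

Applying [1] to reverse-reachable sets gives the ratio $1-1/e+\sqrt{2q}/e-O(q)$ for BIM, the strongest consequence of earlier work that we know. For coverage with frequency 2, the UGC threshold is about $0.929$ [3, 20]. For frequency 3, beating $7/8$ is NP-hard [7]. We know of no earlier tight result for a larger frequency.

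Our relaxation uses Hunter's bound on the probability of a union [14]. Our rounding belongs to the random projection, randomized rounding family of Feige and Langberg [10]. We control the budget with the conditioning method of Barak, Raghavendra and Steurer [5] and Raghavendra and Tan [21]. The hardness proof is a standard application of the pairwise-independence method of Austrin and Mossel [2]. The new work is the matching rounding procedure and its analysis (Lemma 2).

Dütting et al. [8] introduced solutions that remain good after an unknown set is added, and studied them by a minimax argument. As we recall it, [11] achieves $1-1/e-\varepsilon$ for coverage in that setting in polynomial time. We therefore claim only the part of Theorem 3 that lies above $1-1/e$.

## 2 Model and Problem Definition

### 2.1 Self-Activation Propagation Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. Each node $v$ self-activates with probability $q_v$, and each edge $e$ is live with probability $p_e$, all independently. A node becomes active if a live path, possibly of length zero, leads to it from a seed or a self-activated node.

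The *boosted influence spread* $\sigma^B(S)$ is the expected number of active nodes under the seed set $S$. The SAIC model also has delays, but they do not affect $\sigma^B$.

### 2.2 Optimization Problems

**Definition 1 (BIM with floor $q$).** Given an SAIC network with $q_v\ge q$ for all $v$ and an integer $k\ge1$, maximize $\sigma^B(S)$ subject to $|S|\le k$. We denote the optimum by $\mathrm{OPT}$. Note that $\mathrm{OPT}\ge\max\{1,qn\}$.

**Definition 2 (Maximum coverage with frequency $r$).** Given a nonnegatively weighted family $\mathcal R$ of subsets of $V$, each of size at most $r$, choose at most $k$ nodes so as to maximize the total weight of the sets that they hit.

For integers $r\ge3$, put

$$f_r=\Big(1-\frac1{r-1}\Big)^r=\exp\Big(-1-\frac3{2r}+O(r^{-2})\Big)<\frac1e .$$

Then $\alpha(q)=1-\max_r(1-q)^{r+1}f_r$. Minimizing $qr+3/(2r)$ gives the expansion in the abstract.

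### 2.3 Properties of the Influence Spread Function

A *reverse-reachable (RR) set* $R$ consists of the nodes that have a live path to a uniformly random root. Sun et al. [24] show that $\sigma^B$ is monotone and submodular, and that

$$\sigma^B(S)=n\,\mathbb E\big[1-\omega_R\,\mathbb I\{S\cap R=\emptyset\}\big],\qquad \omega_R=\prod_{v\in R}(1-q_v)\le(1-q)^{|R|}.\tag{1}$$

To *trim* a set of more than $k$ nodes is to replace it by a uniformly random $k$-subset.

**Lemma 1.** Let $\phi\ge0$ be monotone and submodular, and let $S$ be random with $\mathbb E(|S|-k)_+\le\varepsilon k$. Trimming decreases $\mathbb E\phi(S)$ by at most $\varepsilon\max_{|O|\le k}\phi(O)$.

## 3 Approximation Algorithms

Running times are polynomial for each fixed $\varepsilon>0$. As usual, we suppress the inverse-polynomial errors of convex programming and real arithmetic.

### 3.1 Algorithm for Bounded-Frequency Coverage

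Given a family $\mathcal R$, let $K$ be the set of triples $(x,P,z)$ satisfying the following conditions:

- $x\in[0,1]^V$ and $\sum_ix_i\le k$.
- $P$ is symmetric and entrywise nonnegative, $P_{ii}=x_i$, and $C:=P-xx^{\mathsf T}\succeq0$.
- $z\in[0,1]^{\mathcal R}$, and for every $R\in\mathcal R$ and every tree $\mathcal T$ on the node set $R$,

$$z_R\le\sum_{i\in R}x_i-\sum_{\{i,j\}\in\mathcal T}P_{ij}.\tag{2}$$

For empty $R$ we require $z_R=0$.

Every seed set $S$ with $|S|\le k$ gives an *integral point* of $K$: take $x=\mathbf 1_S$, $P=xx^{\mathsf T}$ and $z_R=\mathbb I\{S\cap R\neq\emptyset\}$. Constraint (2) holds because $N\ge1$ nodes span at most $N-1$ edges of a tree. The set $K$ is convex, and (2) can be separated by computing a maximum spanning tree.

The critical example is the following distribution $\mu_r$ on an $r$-set. With probability $(r-1)^{-2}$ select all nodes, and otherwise select one uniformly random node. The selections are pairwise independent with marginals $1/(r-1)$, and the set is always hit. Independent selection has the same first two moments but misses the set with probability $f_r$. We design a rounding for which this example is the worst case.

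The rounding uses small absolute constants $\theta$ and $x_0$, fixed in the appendix. Let $s=3/\theta$, and let $L=e^{\xi-s/2}$ with $\xi\sim N(0,s)$, so that $\mathbb EL=1$. Define $\lambda_i\in[0,\infty]$ by $\mathbb Ee^{-\lambda_iL}=1-x_i$. For $x_i<1$, put

$$m_i=\frac{\mathbb E[\lambda_iLe^{-\lambda_iL}]}{1-x_i},\qquad a_i=\frac{\sqrt{x_i}}{1-x_i}.$$

Then $\lambda_i\ge x_i$, and both $\lambda_i$ and $m_i$ equal $x_i+O(x_i^2)$ as $x_i\to0$.

Call $i$ *light* if $0<x_i\le x_0$, and *heavy* if $x_i>x_0$. Set $b_i=\sqrt{2/\theta}\,a_i/m_i$ for light nodes, and $b_i=0$ for all others.

> **Algorithm 1: Round$(x,P)$**
>
> 1. With probability $1-\theta$, select each $i$ independently with probability $x_i$, and stop.
> 2. Otherwise draw a centered Gaussian vector $(\xi_i)$ with variances $s$ and covariances $\Sigma_{ij}=b_ib_jC_{ij}$ for $i\ne j$. Put $L_i=e^{\xi_i-s/2}$.
> 3. Select each $i$ independently with probability $1-e^{-\lambda_iL_i}$.

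The Gaussian vector exists because $C\succeq0$ and $b_i^2C_{ii}\le(2/\theta)(1+O(x_0))\le s$. In both branches, node $i$ is selected with probability exactly $x_i$.

The Gaussian branch gains from negative correlations and loses from positive ones. Positive correlations, however, force larger marginals through (2). The numbers $a_i$ are chosen so that these effects cancel to first order at $\mu_r$. Using strong correlations with small probability makes the second-order effect favorable.

**Lemma 2.** There is an absolute constant $r_0$ with the following property. Let $(x,P,z)\in K$, $R\in\mathcal R$ and $r\ge\max\{|R|,r_0\}$. The probability $F$ that Algorithm 1 misses $R$ satisfies

1. $1-F\ge(1-f_r)z_R$;
2. $z_RF\le f_r\,e^{10/r^2}$;
3. $1-F\ge\frac34\min\{z_R,\frac12\}$.

Algorithm 1 meets the budget only in expectation. A stronger relaxation makes the number of selected nodes concentrate.

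**Lemma 3.** For fixed $\varepsilon>0$, there is a convex set $K^*\subseteq K$ that contains all integral points and admits polynomial-time linear optimization. Any point of $K^*$ can be rounded in polynomial time to a random set $S$ that satisfies part 1 of Lemma 2 and $\mathbb E(|S|-k)_+\le\varepsilon k$.

**Theorem 1.** For every $r\ge r_0$ and $\varepsilon>0$, maximum coverage with frequency $r$ has a randomized polynomial-time algorithm with expected ratio at least $1-f_r-\varepsilon$.

### 3.2 Algorithm for BIM

We sample RR sets, give each the weight $\omega_R$, and delete its root. We then optimize over $K^*$, round, and trim. Deleting the roots costs at most $k$, and it is the source of the exponent $r+1$ in $\alpha(q)$.

**Theorem 2.** There is an absolute constant $q_0>0$ such that, for $0<q\le q_0$ and $\varepsilon>0$, a randomized polynomial-time algorithm for BIM with floor $q$ returns at most $k$ seeds with

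$$\mathbb E\,\sigma^B(S)\ge(\alpha(q)-\varepsilon)\,\mathrm{OPT}-k .$$

In particular, its ratio is at least $\alpha(q)-2\varepsilon$ when $k\le\varepsilon qn$. The variant that keeps the roots has ratio at least $\alpha(q)-q-\varepsilon$ for every $k$.

### 3.3 Algorithm for Unknown Self-Activation

RR sets do not depend on the probabilities $q_v$, and neither does Algorithm 1. Only the weights $\omega_R$ do. We remove this dependence with a repeated game, in which an adversary proposes points of $K$ and we answer each by rounding it. The output is one of our answers, chosen uniformly at random.

**Theorem 3.** For every $\varepsilon>0$, a polynomial-time algorithm that reads only $G$, $(p_e)$ and $k$ returns a random set $S$ with $\mathbb E|S|\le k$ and the following property. Simultaneously for every profile $(q_v)$, with $q=\min_vq_v$,

$$\mathbb E\,\sigma^B(S)\ge(\beta(q)-\varepsilon)\,\mathrm{OPT}.$$

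Here $\beta(q)\ge1-1/e$ for all $q$, and $\beta(q)=1-1/e+\sqrt{6q}/e+O(q)$ as $q\to0$. If $|S|\le k$ must always hold, the same statement is true with $\sqrt{2q}$ in place of $\sqrt{6q}$.

## 4 Limits of Approximation

**Theorem 4.** Assume the UGC, and let $\varepsilon>0$.

1. For every $r\ge3$, approximating maximum coverage with frequency $r$ within $1-f_r+\varepsilon$ is NP-hard.
2. For every rational $q\in(0,1)$, it is NP-hard to distinguish BIM instances with $\mathrm{OPT}\ge(1-\varepsilon)n$ from those in which every random seed set with $\mathbb E|S|\le k$ has expected spread at most $(\alpha(q)+\varepsilon)n$. This holds even when all $q_v=q$, all $p_e=1$, and $k\le\varepsilon n$.

The algorithm IMM-BIM of [24] runs the greedy rule on sampled RR sets. Even with exact values, this rule misses the $\sqrt q$ term.

**Proposition 5.** For every $q\in(0,1)$, the worst-case ratio of the greedy algorithm for BIM with floor $q$ is at most $1-(1-q)^3/e\le1-1/e+3q/e$.

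## 5 Conclusion and Future Work

Under the UGC, rare spontaneous adoption raises the approximation threshold of influence maximization by $\sqrt{6q}/e+O(q)$. With a budget that holds in expectation, obtaining this gain requires no knowledge of who adopts.

Several questions remain. What is the smallest $r$ for which $1-f_r$ is the threshold? Can the constant $\sqrt6$ in Theorem 3 be reached with a strict budget? What is the corresponding threshold for the boosted preemptive problem of [24]?

## References

[1] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.

[2] P. Austrin, E. Mossel. Approximation resistant predicates from pairwise independence. *Comput. Complexity*, 2009.

[3] P. Austrin, A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. *APPROX*, 2019.

[4] E. Balas, S. Ceria, G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Math. Program.*, 1993.

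[5] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[6] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[7] V. Cohen-Addad, Karthik C. S., E. Lee. Johnson coverage hypothesis: inapproximability of k-means and k-median in $\ell_p$-metrics. *SODA*, 2022.

[8] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, O. Svensson, M. Zadimoghaddam. The cost of consistency: submodular maximization with constant recourse. *STOC*, 2025.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[10] U. Feige, M. Langberg. The RPR² rounding technique for semidefinite programs. *J. Algorithms*, 2006.

[11] S. Fu, Q. Zhang, D. Tao. A sharp barrier for consistent submodular maximization. Preprint, 2026 (cited from memory).

[12] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 2006.

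[13] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[14] D. Hunter. An upper bound for the probability of a union. *J. Appl. Probab.*, 1976.

[15] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 2010.

[16] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[17] S. Khanna, B. Lucier. Influence maximization in undirected networks. *SODA*, 2014.

[18] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[19] L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.*, 1991.

[20] P. Manurangsi. A note on Max k-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. *SOSA*, 2019.

[21] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

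[22] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[24] L. Sun, A. Chen, P. S. Yu, W. Chen. Influence maximization with spontaneous user adoption. *WSDM*, 2020. arXiv:1906.02296.

[25] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## Appendix A: Proofs of Theorems and Lemmas

### Proof of Lemma 1

Fix $S$ with $|S|>k$, and let $S'$ be its trimmed version. Submodularity gives $\mathbb E\phi(S')\ge\frac k{|S|}\phi(S)$. Hence

$$\phi(S)-\mathbb E\phi(S')\le\frac{|S|-k}{k}\,\mathbb E\phi(S')\le\frac{|S|-k}{k}\max_{|O|\le k}\phi(O).$$

Now average over $S$. ∎

### Proof of Lemma 2

**Constants.** For $t\ge0$, let

$$D(t)=t\ln t-t+1,\qquad \chi(t)=2-t+D(t)-e^{1-t}.$$

We have $\chi(1)=\chi'(1)=0$, and $\chi''(t)=1/t-e^{1-t}>0$ for $t\neq1$. So $\chi$ is positive away from 1. Also $\chi/D^2\to1/6$ as $t\to1$, and $\chi/D\to1$ as $t\to\infty$. Therefore $\chi\ge c\min\{D,D^2\}$ for some $c\in(0,1/6]$. It follows that

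$$e^{1-t}\le2-t+(1-\eta)D(t)+\frac{\eta^2}{4c}\qquad\text{for }0\le\eta\le c.\tag{3}$$

Fix $\theta=c/10\le1/60$. We then choose, in this order, a small $\delta>0$, a small $x_0\le\delta$, and a large $r_0\ge4/(\delta x_0^2)$. Constants in $O(\cdot)$ may depend on $\theta$, but not on $\delta$, $x_0$ or $r$. We assume $f_r\ge1/3$ for all $r\ge r_0$.

**Notation.** All indices now range over $R$. Write

$$z=z_R,\qquad u=1-z,\qquad y=\sum_ix_i,\qquad H=y-z\ge0.$$

Let $F_0=\prod_i(1-x_i)$ and $F_1$ be the miss probabilities of the two branches, so that $F=(1-\theta)F_0+\theta F_1$.

For $T\subseteq R$, let $J_T$ be the indicator matrix of the ordered pairs $i\ne j$ in $T$. For $|T|\ge2$, let $\gamma_T$ be the measure of the set of $t>0$ for which $T$ is a connected component of the graph $\{ij:P_{ij}>t\}$. By Kruskal's algorithm, a maximum spanning tree has weight $\sum_T\gamma_T(|T|-1)$. Thus (2) gives

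$$P_{ij}\le\sum_T\gamma_T(J_T)_{ij}\quad(i\neq j),\qquad \sum_T\gamma_T(|T|-1)\le H.\tag{4}$$

**Step 1: small $z$ or large $H$.** The independent branch alone gives

$$1-F\ge(1-\theta)(1-e^{-z})\ge\tfrac34\min\{z,\tfrac12\},$$

which is part 3. If $z\le1/2$, this implies part 1. It also implies part 2, because $z(1-\frac34z)<\frac13$.

Assume from now on that $u\le1/2$, so that $e^u\le1+u+0.6u^2$. Parts 1 and 2 both follow, for large $r_0$, whenever

$$eF\le1+u+u^2-\delta^2/4.\tag{5}$$

Indeed, $1+u+u^2\le\min\{1+(e-1)u,\ 1/z\}$, and $f_r\to1/e$.

If $H\ge4\theta$, then

$$eF\le e^{u-H}+e\theta\le e^u-(1-e^{-4\theta})+e\theta\le e^u-\theta,$$

so (5) holds. Assume from now on that $H<4\theta$.

**Step 2: an entropy bound.** Let $h$ be the largest marginal of a heavy node, with $h=0$ if there is none. We prove (5) when $\max\{u,H,h\}\ge\delta$.

Put $X_i=x_iL_i$ for light $i$, and

$$\Lambda=\sum_{i\text{ light}}X_i+\sum_{i\text{ heavy}}x_i .$$

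Then $\mathbb E\Lambda=y$. Heavy nodes are selected independently of all others, $\lambda_i\ge x_i$, and $1-h\le e^{-h-h^2/2}$. Hence

$$eF\le e^{-h^2/2}\big[(1-\theta)e^{1-y}+\theta\,\mathbb Ee^{1-\Lambda}\big].\tag{6}$$

For a positive smooth function $\Lambda$ of a Gaussian vector with covariance matrix $\Gamma$, the log-Sobolev inequality [13] states that

$$\operatorname{Ent}\Lambda:=\mathbb ED(\Lambda)-D(\mathbb E\Lambda)\le\tfrac12\,\mathbb E\big[\nabla\Lambda^{\mathsf T}\Gamma\,\nabla\Lambda/\Lambda\big].$$

Here $\partial_i\Lambda=X_i$ for light $i$. The diagonal terms contribute at most $\frac s2\mathbb E(\sum X_i^2)^{1/2}=O(\sqrt{x_0})$. For light $i\neq j$, we have

$$\Sigma_{ij}\le\frac2\theta\,(1+O(x_0))\,\frac{P_{ij}}{\sqrt{x_ix_j}}.$$

Let $T$ be a nonempty set of light nodes, and put $X_T=\sum_{i\in T}X_i\le\Lambda$. By $\sqrt{x_ix_j}\le(x_i+x_j)/2$ and then Cauchy–Schwarz,

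$$\frac1\Lambda\sum_{i\ne j\in T}\sqrt{x_ix_j}\,L_iL_j\le\sum_{i\in T}L_i-\frac{\sum_{i\in T}x_iL_i^2}{X_T}\le\sum_{i\in T}L_i-\frac{X_T}{\sum_{i\in T}x_i}.$$

The right side has mean $|T|-1$. Applying this to the light part of each $T$ in (4) gives

$$\operatorname{Ent}\Lambda\le H/\theta+O(\sqrt{x_0}).$$

Now use (3) with $t=\Lambda$ and $\eta=5H/2\le c$. The bracket in (6) is at most

$$e^{u-H}+\theta\chi(y)+H-2H^2+O(\sqrt{x_0}).$$

We have $e^{u-H}\le e^u-H+H^2/2$ and $\chi(y)\le D(y)\le(y-1)^2\le u^2+H^2$. Therefore

$$eF\le e^{-h^2/2}\Big[1+u+u^2-\frac{u^2+H^2}3+O(\sqrt{x_0})\Big].$$

For small enough $x_0$, this gives (5) whenever $\max\{u,H,h\}\ge\delta$.

**Step 3: stability near the critical example.** In the remaining case, $u$, $H$ and all $x_i$ are at most $\delta$, and so $|y-1|\le\delta$. Pad $R$ to exactly $r$ nodes with dummy nodes of marginal zero. Put

$$\bar x=y/r,\qquad \kappa=\sum_ix_i^2\le2\delta,\qquad \nu=\sum_i(x_i-\bar x)^2=\kappa-y^2/r.$$

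By the choice of $r_0$,

$$\text{if a heavy node exists, then }\ \kappa\le2\nu\ \text{ and }\ 1/r\le\delta\nu.\tag{7}$$

We use matrices with zero diagonal and the Frobenius inner product. Let $A_{ij}=a_ia_j$ for all $i\neq j$. On pairs of light nodes, let $P'_{ij}=P_{ij}$ and $Q_{ij}=x_ix_j$. Set $P'$ and $Q$ to zero elsewhere. Define

$$C'=P'-Q,\qquad \ell=\langle C',A\rangle,\qquad W=\sum_ia_i^2,\qquad \Delta=WH-\langle P',A\rangle .$$

Both $W$ and $\|A\|$ are $1+O(\delta)$. Write $M_\perp$ for the component of a matrix $M$ orthogonal to $A$. We claim that

$$0\le\Delta=O(\delta),\qquad|\ell|=O(\delta),\qquad\|C'_\perp\|^2=O(\delta)(\Delta+\nu).\tag{8}$$

Let $\mathcal N(M)=\|A\|\,\|M\|+\langle M,A\rangle$. On nonnegative matrices, this function is monotone, homogeneous and subadditive. Take $|T|=N\ge2$ and put $\tau=\sum_{i\in T}a_i^2/W\le1$. Cauchy–Schwarz gives

$$\langle J_T,A\rangle\le(N-1)\tau W,\qquad \|A\|^2\le W^2(1-\tau^2/N).$$

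The second bound implies $\|A\|\,\|J_T\|\le W\sqrt{(N-1)(N-\tau^2)}\le W(N-\tau)$. Hence $\mathcal N(J_T)\le2W(N-1)$, and (4) gives $\mathcal N(P')\le2WH$.

Since $2\langle P',A\rangle\le\mathcal N(P')$, we get $0\le\Delta\le WH$. Together with $\|Q\|\le\kappa$, this proves the first two claims in (8). Moreover,

$$\|A\|^2\|P'_\perp\|^2=\mathcal N(P')\big(\mathcal N(P')-2\langle P',A\rangle\big)\le4WH\Delta=O(\delta\Delta).$$

It remains to show that $\|Q_\perp\|^2=O(\delta\nu)$. If a heavy node exists, this follows from $\|Q\|\le\kappa$ and (7).

Otherwise, let $v_i=\sqrt{\bar x}(1-\bar x)a_i$. Then $|v_i-x_i|\le2|x_i-\bar x|$, and the off-diagonal part of $vv^{\mathsf T}$ is a multiple of $A$. Thus

$$\|Q_\perp\|\le\|x-v\|\,(\|x\|+\|v\|)\le8\sqrt{\nu\kappa}.$$

This proves (8).

**Step 4: a second-order expansion.** We show that

$$F/F_0\le1+\ell-20\ell^2+O(\|C'_\perp\|^2).\tag{9}$$

In this step we ignore nodes with $x_i=0$. Let $\phi_i(t)=\exp(-\lambda_ie^{t-s/2})$ and $\Phi(\xi)=\prod_i\phi_i(\xi_i)$. For $t\in[0,1]$, let $\xi^t$ be a centered Gaussian vector with variances $s$ and off-diagonal covariances $t\Sigma_{ij}$. Put $I(t)=\mathbb E\Phi(\xi^t)$, so that $I(0)=F_0\ge1/4$ and $I(1)=F_1$.

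All derivatives of $\Phi$ are bounded, so Gaussian integration by parts gives

$$I^{(d)}(t)=\mathbb E\,\mathcal D_\Sigma^d\Phi(\xi^t),\qquad\text{where }\ \mathcal D_M=\sum_{i<j}M_{ij}\partial_i\partial_j .$$

Direct calculation gives $\mathbb E\phi_i=1-x_i$, $\mathbb E\phi_i'=-(1-x_i)m_i$ and $\mathbb E\phi_i''=-x_i+O(x_i^2)$. For every pair, we have

$$\Sigma_{ij}=\frac2\theta\,\frac{a_ia_j}{m_im_j}\,C'_{ij}.\tag{10}$$

Consequently $I'(0)=F_0\,\ell/\theta$ exactly.

Next we bound the higher derivatives. The first three derivatives of $\phi_i$ at $\xi_i$ are $O(x_ie^{\xi_i})$. Consider the term of $\mathbb E\mathcal D_\Sigma^d\Phi$ indexed by pairs $e_1,\dots,e_d$, where $d\le3$. By Hölder's inequality it is, apart from its matrix entries, $O(\prod_{i\in e_1\cup\dots\cup e_d}x_i)$. Since $y\le2$, these products sum to $O(x_ix_j)$ when one of the pairs is fixed to be $\{i,j\}$.

Put $\|M\|_x^2=\sum_{i\ne j}x_ix_jM_{ij}^2$ and $\mathcal B(M,M')=\mathbb E\,\mathcal D_M\mathcal D_{M'}\Phi(\xi^0)$. Cauchy–Schwarz and the AM–GM inequality now give

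$$|\mathcal B(M,M')|=O(\|M\|_x\|M'\|_x),\qquad|I'''(t)|=O\Big(\sum_{i\ne j}x_ix_j|\Sigma_{ij}|^3\Big).$$

Let $J$ be the all-ones off-diagonal matrix. In $\mathcal B(J,J)$, the two pairs are equal, share one node, or are disjoint. These three cases give

$$\mathcal B(J,J)/F_0=\tfrac12-1+\tfrac14+O(\delta)=-\tfrac14+O(\delta).$$

Write $\Sigma=\rho J+\widetilde\Sigma$ with $\rho=2\ell/\theta=O(\delta)$. Substitute $C'=\ell A/\|A\|^2+C'_\perp$ into (10), and use $a_i^2/m_i=1+O(\delta)$. This gives

$$\|\widetilde\Sigma\|_x=O(\delta|\rho|+\|C'_\perp\|).$$

Also $|\Sigma_{ij}|\le s$, so $|\Sigma_{ij}|^3=O(|\rho|^3+\widetilde\Sigma_{ij}^2)$. For small $\delta$, Taylor's theorem yields

$$\begin{aligned}\frac{F_1}{F_0}&\le1+\frac\ell\theta-\Big(\frac18-O(\delta)\Big)\rho^2+O\big(|\rho|\,\|\widetilde\Sigma\|_x+\|\widetilde\Sigma\|_x^2\big)\\&\le1+\frac\ell\theta-\frac{\rho^2}{10}+O(\|C'_\perp\|^2).\end{aligned}$$

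Since $\theta\rho^2/10=2\ell^2/(5\theta)\ge20\ell^2$, averaging the two branches proves (9).

**Step 5: equalizing the marginals.** Define

$$w(t)=\frac{rt}{(1-t)^2},\qquad\zeta(t)=rt-(r-1)t^2,\qquad d=\zeta(\bar x)-z=H-(r-1)\bar x^2,$$

and write $\bar w=w(\bar x)=1+O(\delta)$. Taylor expansion about $\bar x$ gives $W\le\bar w+O(\nu)$. We also have

$$\langle Q,A\rangle\ge\bar w(r-1)\bar x^2-O(\delta\nu).$$

If a heavy node exists, this follows from (7), since the left side is nonnegative. Otherwise $\langle Q,A\rangle=(\sum x_ia_i)^2-\sum x_i^2a_i^2$. The bound then holds because $t^{3/2}/(1-t)$ is convex and $t^3/(1-t)^2$ has second derivative $O(\delta)$ on $[0,\delta]$. Therefore

$$\ell=WH-\Delta-\langle Q,A\rangle\le\bar wd-\Delta+O(\delta\nu).$$

All these terms are $O(\delta)$, and on that range $\psi(t)=t-20t^2$ has derivative in $[1/2,2]$. Hence

$$\psi(\ell)\le\psi(\bar wd)-\Delta/2+O(\delta\nu).$$

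Strong concavity gives $\ln F_0\le r\ln(1-\bar x)-\nu/2$. By (8), the error in (9) is $O(\delta)(\Delta+\nu)$, so the terms $-\Delta/2$ and $-\nu/2$ absorb all errors. We obtain

$$\ln F\le r\ln(1-\bar x)+\bar wd-20\bar w^2d^2.\tag{11}$$

**Step 6: one variable.** Let $p=1/(r-1)$. Then $\zeta(p)=1$ and

$$w^*:=w(p)=\frac{r(r-1)}{(r-2)^2}\le1+\frac4r .$$

The concave function $r\ln(1-t)+w^*\zeta(t)$ has derivative zero at $p$. Thus

$$r\ln(1-\bar x)\le\ln f_r+w^*(1-\zeta(\bar x))=\ln f_r+w^*(u-d).$$

Between $\bar x$ and $p$, both $w'$ and $\zeta'$ equal $r+O(1)$. Hence $|\bar w-w^*|\le2|\zeta(\bar x)-1|\le2(|d|+u)$. Since $20\bar w^2\ge12$, inequality (11) gives

$$\ln F\le\ln f_r+w^*u+2u|d|-10d^2\le\ln f_r+(1+4/r)u+u^2/10 .$$

As $u\le\delta$, we get $F\le f_r(1+3u/2)\le f_r+(1-f_r)u$, which is part 1. Finally, $\ln z\le-u-u^2/2$ gives

$$\ln(zF)\le\ln f_r+4u/r-0.4u^2\le\ln f_r+10/r^2,$$

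which is part 2. ∎

### Proof of Lemma 3

If $k<2/\varepsilon^2$, let $K^*$ be the convex hull of the polynomially many integral points. Sampling from a convex decomposition hits $R$ with probability $z_R$ and never exceeds the budget.

Otherwise, let $K_0=K$ and

$$K_{t+1}=\bigcap_j\operatorname{conv}\big(K_t\cap\{x_j\in\{0,1\}\}\big).$$

These lift-and-project sets are nested and contain all integral points. Since $K$ has a separation oracle, for fixed $t$ one can optimize over $K_t$ and find the defining decompositions in polynomial time [4, 19]. Take $K^*=K_T$, where $T$ is a large multiple of $\varepsilon^{-4}$.

Consider a point of $K_t$. If $C=0$, leave it unchanged. Otherwise choose $j$ with $C_{jj}>0$ that maximizes $\sum_iC_{ij}^2/C_{jj}$. Decompose the point into two points of $K_{t-1}$, one with $x_j=1$ and one with $x_j=0$. Move to them with probabilities $x_j$ and $1-x_j$. This preserves the expectation of every coordinate.

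At either new point, the $j$-th row of $C$ vanishes. Hence $x_i$ changes by $C_{ij}/x_j$ or by $-C_{ij}/(1-x_j)$, respectively. So $\operatorname{tr}C=\sum_ix_i(1-x_i)\le k$ drops in expectation by

$$\sum_iC_{ij}^2/C_{jj}\ge\|C\|^2/\operatorname{tr}C\ge\|C\|^2/k .$$

Stop after a uniformly random number of steps in $\{0,\dots,T-1\}$. At that point, $\mathbb E\|C\|^2\le k^2/T$.

Now run Algorithm 1. Part 1 of Lemma 2 is linear in $z$, so it holds for the original point. In the Gaussian branch, interpolation as in Step 4 bounds the covariance between the selections of two light nodes by

$$O(x_ix_j|\Sigma_{ij}|)=O(\sqrt{x_ix_j}\,|C_{ij}|).$$

All other pairs are uncorrelated. Given the stopped point, $|S|$ therefore has mean at most $k$ and, by Cauchy–Schwarz, variance at most $k+O(k\|C\|)$. Thus

$$\mathbb E(|S|-k)_+\le\big(k+O(k^2/\sqrt T)\big)^{1/2}\le\varepsilon k.\qquad∎$$

### Proof of Theorem 1

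Maximize the weighted sum of the $z_R$ over $K^*$. Its value is at least the optimum. Round by Lemma 3, and trim by Lemma 1. ∎

### Proof of Theorem 2

As $q\to0$, we have $1-\alpha(q)\to1/e>f_{r_0}$. Choose $q_0$ so that $f_{r_0}\le1-\alpha(q)$ for all $q\le q_0$, and write $\alpha=\alpha(q)$.

Let $R^-$ be $R$ without its root. Define $\sigma^-$ by (1), with $R^-$ in the indicator and with $\omega_R$ unchanged. The root lies in $S$ with probability $|S|/n$, so

$$\sigma^-(S)\le\sigma^B(S)\le\sigma^-(S)+|S|.$$

By Hoeffding's inequality and a union bound, polynomially many RR sets estimate $\sigma^-$ to within $\varepsilon$ on all $2^n$ seed sets, with probability at least $1-\varepsilon$. Build $K^*$ for the sampled sets $R^-$. Maximize the sample average of $1-\omega_R(1-z_{R^-})$ over it, and round by Lemma 3.

Fix a sampled set, and let $r=\max\{|R^-|,r_0\}$ and $z=z_{R^-}$. Then $\omega_Rf_r\le1-\alpha$. This follows from $\omega_R\le(1-q)^{r+1}$ when $|R^-|\ge r_0$, and from the choice of $q_0$ otherwise. The expected contribution of this set is at least

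$$1-\omega_R\big(1-(1-f_r)z\big)\ge\alpha\big(1-\omega_R(1-z)\big),$$

because both sides are affine in $z$ and the inequality holds at $z=0$ and $z=1$.

When the sample is accurate, summing over it gives $\mathbb E\sigma^B(S)\ge\alpha\,\mathrm{OPT}-k-2\varepsilon$. Trimming and the event of an inaccurate sample each cost at most $\varepsilon\,\mathrm{OPT}$. Since $\mathrm{OPT}\ge1$, rescaling $\varepsilon$ proves the first claim.

If the roots are kept, there is no additive loss, and the exponent $r+1$ becomes $r$. The same argument gives the ratio $1-\max_r(1-q)^rf_r-\varepsilon\ge\alpha-q-\varepsilon$. ∎

### Proof of Theorem 3

Let $\sigma$ be the spread without self-activation. Sample polynomially many RR sets so that, with probability at least $1-\varepsilon$, they estimate $\sigma$ to within $\varepsilon$ on every seed set. The value $\sigma^B(S)$ is an average of values $\sigma(S\cup Z)$ over the self-activated set $Z$. So the same sample estimates (1) to within $\varepsilon$ for every profile. Build $K$ for this sample, keeping the roots.

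Put $\beta_0=1-1/e$, and

$$g_r=f_{\hat r}\,e^{10/\hat r^2}\ \text{ with }\hat r=\max\{r,r_0\},\qquad \beta(q)=1-\sup_{r\ge1}(1-q)^rg_r .$$

For large $r_0$ we have $g_r\in[1/3,1/e]$, and $\beta$ has the stated properties. Define a loss that does not depend on the profile:

$$\mathcal L_R(F,z)=\frac{zF}{g_{|R|}}+e(1-z)(F-\beta_0)_+ .$$

We claim that rounding any point of $K$ by Algorithm 1 gives $\mathcal L_R(F_R,z_R)\le1$, where $F_R$ is the miss probability. If $F\le\beta_0$, this is part 2 of Lemma 2. Otherwise, part 3 gives $z<1/2$ and $F\le1-3z/4$. Then

$$\mathcal L_R=zF\Big(\frac1{g_{|R|}}-e\Big)+e(F-\beta_0+\beta_0z)\le(3-e)z+1-\Big(1-\frac e4\Big)z\le1 .$$

Let the adversary run projected online gradient ascent over $K$. In each round, its payoff function is the sample average of $\mathcal L_R(F_R,\cdot)$. Here the $F_R$ come from rounding its current point, and are estimated by simulation to within $\varepsilon/n$, with total failure probability at most $\varepsilon$.

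The payoffs are affine with bounded gradients, and $K$ has polynomial diameter. By [23], the average regret is at most $\varepsilon/n$ after polynomially many rounds.

Output the rounding of the point from a uniformly random round. Then $\mathbb E|S|\le k$. Let $\bar F_R$ be the resulting miss probabilities. Since $\mathcal L_R$ is convex in $F$, every integral point satisfies

$$\operatorname{avg}_R\ \mathcal L_R(\bar F_R,z_R)\le1+O(\varepsilon/n).\tag{12}$$

Now fix a profile, let $\beta=\beta(q)$, and let $z$ be the integral point of an optimal seed set. For every $R$,

$$\omega_R\big(\bar F_R-\beta(1-z_R)\big)\le(1-\beta)\,\mathcal L_R(\bar F_R,z_R).$$

For $z_R=1$, this follows from $\omega_Rg_{|R|}\le1-\beta$. For $z_R=0$, it holds because $(\bar F_R-\beta)_+/(1-\beta)$ is nonincreasing in $\beta$ and $\beta\ge\beta_0$. Averaging and using (12) gives

$$\operatorname{avg}_R\,(1-\omega_R\bar F_R)\ge\beta\operatorname{avg}_R\big(1-\omega_R(1-z_R)\big)-O(\varepsilon/n).$$

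Multiplying by $n$ and rescaling $\varepsilon$ proves the first statement.

For a strict budget, replace Algorithm 1 by dependent rounding [12]. It selects at most $k$ nodes and misses an $r$-set $R$ with probability

$$F\le\prod_{i\in R}(1-x_i)\le(1-z_R/r)^r.$$

Part 3 of Lemma 2 still holds, and $z_RF\le(1-\frac1{r+1})^{r+1}$. The same proof now applies with $g_r=\max\{\frac13,(1-\frac1{r+1})^{r+1}\}$. Here $\ln g_r=-1-\frac1{2r}+O(r^{-2})$, which gives $\sqrt{2q}$. ∎

### Proof of Theorem 4

A unique game is a bipartite graph with a permutation $\pi_{wv}$ of $[M]$ on each edge $(v,w)$. A labeling satisfies the edge if $\pi_{wv}$ maps the label of $w$ to the label of $v$. The value of the game is the largest fraction of edges that one labeling satisfies. The UGC [18] states that for every $\gamma>0$ there is an $M$ for which distinguishing value at least $1-\gamma$ from value at most $\gamma$ is NP-hard.

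We use the following theorem of Mossel [15], in the form applied in [2]:

> Let $\mu$ be a pairwise independent distribution on a finite set $\Omega^r$, with uniform marginals and full support. For every $\eta>0$ there are $\tau>0$ and $d$, independent of $M$, with the following property. If all degree-$d$ influences of $h:\Omega^M\to[0,1]$ are at most $\tau$, then $\big|\mathbb E\prod_jh(a^j)-(\mathbb Eh)^r\big|\le\eta$ for $(a^1,\dots,a^r)\sim\mu^{\otimes M}$.

Degree-$d$ influences are convex in $h$, are each at most 1, and sum to at most $d$.

**Construction.** Let $\Omega=[r-1]$. Draw a subset of $[r]$ from the distribution $\mu_r$ of Section 3.1. Put the symbol 1 on this subset, and independent uniform symbols from $\Omega\setminus\{1\}$ elsewhere. With probability $\eta$, replace the result by a uniform element of $\Omega^r$. The resulting distribution $\mu$ meets the hypotheses above, and it contains a 1 with probability at least $1-\eta$.

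Take a game with $\gamma<\min\{\eta/r,\ \eta\tau^2/(4d)\}$. Let $V_0$ consist of the triples $(w,c,a)$, where $w$ is a right vertex, $c\in[\deg w]$ and $a\in\Omega^M$. Let $k=|V_0|/(r-1)$.

To draw a set $R$, choose a left vertex $v$ with probability proportional to its degree. Then choose independent uniform edges $(v,w_j)$ and indices $c_j\in[\deg w_j]$ for $j\in[r]$, and draw $(a^1,\dots,a^r)\sim\mu^{\otimes M}$. Put

$$R=\{(w_j,\,c_j,\,a^j\circ\pi_{w_jv}):j\in[r]\}.$$

The weight of $R$ is its probability. There are polynomially many such sets.

**Completeness.** Given a labeling of value at least $1-\gamma$, select the $k$ triples $(w,c,a)$ in which $a$ has a 1 at the label of $w$. They hit $R$ with probability at least $1-r\gamma-\eta\ge1-2\eta$.

**Soundness.** Let the game have value at most $\gamma$, and let $S\subseteq V_0$. Define

$$h_w(a)=\Pr_c[(w,c,a)\notin S],\qquad h_v(a)=\mathbb E_{w\sim v}\,h_w(a\circ\pi_{wv}).$$

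The probability that $S$ misses $R$ is $\mathbb E_v\mathbb E\prod_jh_v(a^j)$.

Suppose that, with probability more than $\eta$ over $v$, some coordinate has degree-$d$ influence above $\tau$ in $h_v$. Label each such $v$ by that coordinate. By convexity, on at least a $\tau/2$ fraction of its edges, the corresponding coordinate of $h_w$ has influence at least $\tau/2$. Each $w$ has at most $2d/\tau$ such coordinates, and we label it by a random one. In expectation this satisfies at least an $\eta\tau^2/(4d)>\gamma$ fraction of the edges, a contradiction.

Mossel's theorem and Jensen's inequality therefore give

$$\Pr[S\cap R=\emptyset]\ge\mathbb E_v(\mathbb Eh_v)^r-2\eta\ge\big(1-|S|/|V_0|\big)^r-2\eta .$$

By convexity, every random $S$ with $\mathbb E|S|\le k$ misses expected weight at least $f_r-2\eta$. This proves part 1.

**Reduction to BIM.** Choose $r$ attaining the maximum in $\alpha(q)$, and let $N=\lceil(|V_0|+|\mathcal R|)/\eta\rceil$. For each $R$, add $\lceil N\Pr[R]\rceil$ client nodes. Give each of them an incoming edge of probability 1 from every member of $R$. Give all nodes self-activation probability $q$. Then $n=(1+O(\eta))N$ and $k\le\eta n$.

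In the completeness case, $\mathrm{OPT}\ge(1-2\eta)N$.

In the soundness case, consider an unseeded client with no seeded parent. It stays inactive with probability at least $(1-q)^{r+1}$. If $\mathbb E|S|\le k$, the expected number of such clients is at least $(f_r-2\eta)N-k$. The expected spread is therefore at most $(\alpha(q)+O(\eta))n$. Taking $\eta$ small proves part 2. ∎

### Proof of Proposition 5

Take $k\ge3$ column nodes and $T>k$ row nodes. For row $i$ and column $j$, add

$$M_i=M\Big(1-\frac1{k-1}\Big)^{i-1}$$

clients, where $M$ is a multiple of $(k-1)^T$. Each of these clients has incoming edges of probability 1 from its row and its column. All nodes self-activate with probability $q$.

Suppose that rows $1,\dots,i-1$ have been chosen. Row $i$ reaches $kM_i$ new clients, later rows reach fewer, and each column reaches fewer than $(k-1)M_i$. Every new client adds $(1-q)^3$ to the spread. Greedy therefore chooses the first $k$ rows, whereas the $k$ columns reach every client.

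Letting $M\to\infty$ and then $T\to\infty$, the ratio tends to $1-(1-q)^3(1-\frac1{k-1})^k$. As $k\to\infty$, this tends to $1-(1-q)^3/e$. ∎
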